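# PAC-Learning Boxes from Bags with Bounded Hidden Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Axis-parallel boxes of variable dimension are efficiently learnable from multiple-instance examples when all instances are independent draws from one distribution. For arbitrary bags they are as hard to learn as DNF. We give an efficient learner for a large family of dependent bags. Every bag may be sampled from its own hidden distribution, provided that these distributions have density at most $k$ with respect to a common unknown distribution, and that each of them produces a negative bag with probability at least $\rho$. The run-time is polynomial in the dimension, $k$, $1/\rho$ and $1/\varepsilon$. No separation or identifiability assumption is needed. A similar result holds for lazy reversible hidden Markov chains. The learner inspects two instances per bag. We show that statistical queries about one instance per bag do not suffice, and that the problem is as hard as learning DNF when the condition on $\rho$ is dropped. For a constant number of hidden distributions, the positive result extends to every class that is efficiently learnable from statistical queries.

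## 1 Introduction

Multiple Instance Learning (MIL) goes back to (Dietterich, Lathrop, and Lozano-Pérez 1997), who used axis-parallel boxes to predict the activity of drugs. An example is a bag of $r$ instances, and its label reveals only whether the bag contains a positive instance.

Two extreme cases are well understood. If all instances are independent draws from a single distribution, boxes in $\mathbb R^d$ are learnable in polynomial time. This was shown by (Long and Tan 1998) for product distributions and by (Auer, Long, and Srinivasan 1998) in general. (Blum and Kalai 1998) observed that one instance, together with the label of its bag, is then an example with one-sided classification noise. Hence the result extends to all classes that are learnable from statistical queries (Kearns 1998).

If the bags are arbitrary, an efficient learner for boxes would yield one for DNF (Auer, Long, and Srinivasan 1998). Arbitrary bags can be handled by minimizing the one-sided disagreement (Sabato and Tishby 2012), and (Simon 2012) implemented this strategy for planar rectangles and other low-dimensional classes. Halfspaces with a constant margin are treated by (Goel and Klivans 2019).

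In applications, independence fails for a simple reason: conformations of one molecule, or patches of one image, resemble each other. It is therefore natural to let every bag have its own hidden distribution, which we call its *type*. (Doran and Ray 2016) study the sample size in a model of this kind, with labels attached to the types. Hidden types break the reduction of Blum and Kalai, because a negative instance receives label 1 more often if it tends to occur in the company of positive ones. The resulting noise is the semi-random one-sided noise of (Simon 2012). Nor can one hope to recover the types first. A mixture of $k$ types need not even be identifiable from bags with fewer than $2k-1$ instances (Rabani, Schulman, and Swamy 2014). We are not aware of an efficient learner for boxes of variable dimension even for two types.

We prove the following:

- Boxes in $\mathbb R^d$ are properly learnable in time $\mathrm{poly}(d,k,1/\rho,1/\varepsilon,\log(1/\delta))$ if all types have density at most $k$ with respect to some distribution and produce a negative bag with probability at least $\rho$. There may be infinitely many types. The density condition holds automatically for any $k$ distributions and all their convex combinations.
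- The same bound holds for bags emitted by a lazy reversible hidden Markov chain with $k$ states, under an analogous condition on $\rho$. Both results follow from one theorem about bag distributions that we call *regular*.
- For a constant number of types or states, and with the same condition on $\rho$, every class that is efficiently learnable from statistical queries is efficiently learnable from bags.
- Already for two types, statistical queries about single instances require complexity $d^{\Omega(\log r)}$, and dropping the condition on $\rho$ makes the problem as hard as learning DNF.

Like earlier learners for boxes, ours tests candidate half-spaces for the presence of positive instances. The test is new. It rests on a quadratic inequality that holds on every set of negative instances, and on an efficient search for a violation of this inequality. The search borrows the potential argument behind weak regularity (Frieze and Kannan 1999). As in multicalibration (Hébert-Johnson et al. 2018), the test functions depend on the current model. Viewing a hidden mixture through pairs of conditionally independent draws is a familiar idea from the work on topic models.

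## 2 Definitions, Notations and Facts

We write $[n]=\{1,\dots,n\}$, $1_A$ for the indicator function of a set $A$, and $|\cdot|$ for the Euclidean norm. All sets and functions are assumed to be measurable. The expectation of $\varphi$ under a distribution $P$ is denoted $P(\varphi)$. The function $(x,x')\mapsto\varphi(x)\psi(x')$ is denoted $\varphi\otimes\psi$. Time bounds count arithmetic operations and comparisons of reals.

### Prerequisites from Probability Theory

Given a distribution $\nu$, we use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\nu)$. A function $M\in L^2(\nu\otimes\nu)$, with norm $\|M\|_2$, acts as the operator
$$(M\varphi)(x)=\int M(x,x')\varphi(x')\,d\nu(x').$$
It satisfies $\|M\varphi\|\le\|M\|_2\|\varphi\|$, and $\|M\|_2^2$ is the sum of its squared singular values.

All our estimates rely on the following standard consequence of the bounded-differences inequality (McDiarmid 1989).

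**Lemma 2.1** *Let $Z_1,\dots,Z_L$ be i.i.d. elements of a Hilbert space, each of norm at most $R$. With probability at least $1-\delta$, their average is within distance $R(1+\sqrt{2\ln(1/\delta)})/\sqrt L$ of its expectation.*

### Prerequisites from Learning Theory

Let $f:X\to\{0,1\}$ be the target concept and let $r\ge2$. The learner receives independent random bags $(x_1,\dots,x_r)$ with labels $y=\max_i f(x_i)$. We assume throughout that all $x_i$ have the same marginal distribution $P$.

The *error* of a hypothesis $h$ is $P\{x:h(x)\ne f(x)\}$. Its *bag error* is the probability that $\max_i h(x_i)\ne y$, which is at most $r$ times its error. A *box* in $\mathbb R^d$ is a product of $d$ intervals. Conjunctions are boxes restricted to the Boolean cube.

A *statistical query* (SQ) with tolerance $\tau$ is a function $\chi:X\times\{0,1\}\to[-1,1]$. The answer is its expectation on a random labeled instance, up to an additive error of $\tau$.

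We consider two ways of generating dependent bags. All distributions involved are unknown to the learner.

**Mixed bags with parameters $(k,\rho)$.** A type $\theta$ is drawn at random, and the bag consists of $r$ independent draws from a distribution $P_\theta$. We require that there is a distribution $\mu$ such that every type satisfies
$$P_\theta(A)\le k\,\mu(A)\ \text{ for all } A\subseteq X,\qquad P_\theta\{x:f(x)=0\}^r\ge\rho .$$
If all $P_\theta$ are convex combinations of $k$ fixed distributions, the first condition holds with their average in the role of $\mu$. The classical model is the case $k=1$. There the second condition is harmless, since otherwise almost all bags have label 1.

**Markov bags with parameters $(k,\rho)$.** Here $r$ is even. The hidden states $a_1,\dots,a_r$ form a stationary reversible Markov chain on $[k]$ that is *lazy*: it keeps its current state with probability at least $2/3$. Given the states, the instances are independent, and $x_i$ has distribution $P_{a_i}$. We require that, from every initial state, the first $r/2$ instances are all negative with probability at least $\rho$.

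The learner uses only three properties of such bags. Fix two positions in the bag. Let $Q$ be the distribution of the two instances at these positions, listed in random order, conditioned on $y=0$. Let $\nu$ be the common marginal of $Q$. Note that $\nu$ is concentrated on negative instances.

**Definition 2.2** *A bag distribution is $\kappa$-regular (for the target $f$ and the two positions) if the following holds:*

*(R1) $\Pr[y=0]\ge1/\kappa$.*

*(R2) $Q$ has a density $c$ with respect to $\nu\otimes\nu$, and $\|c\|_2^2\le\kappa$.*

*(R3) $P((1-f)\varphi)^2\le\kappa\,Q(\varphi\otimes\varphi)$ for every bounded $\varphi:X\to\mathbb R$.*

*Its rank is the rank of the bilinear form $Q(\varphi\otimes\psi)$, which may be infinite.*

Condition (R2) bounds the dependence between two instances of a negative bag. Condition (R3) says that negative bags exhibit every feature of the negative instances at large. The learner knows $\kappa$ and the two positions. By (R1), it can sample from $Q$ and $\nu$ at an expected cost of at most $\kappa$ bags per draw.

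**Lemma 2.3** *Mixed bags are $(k/\rho)$-regular for the first two positions. Markov bags are $\max\{k,3/\rho^2\}$-regular for the two middle positions. The rank is at most the number of types or states, respectively.*

**Proof:** We start with mixed bags. Let $q_\theta=P_\theta(1-f)$, and let $N_\theta$ be $P_\theta$ conditioned on $f=0$. Then $\Pr[y=0]=\mathbb E[q_\theta^r]\ge\rho$, and $Q$ is the mixture of the distributions $N_\theta\otimes N_\theta$ with weights proportional to $q_\theta^r$. Hence
$$P((1-f)\varphi)^2=\big(\mathbb E[q_\theta N_\theta(\varphi)]\big)^2\le\frac1\rho\,\mathbb E[q_\theta^rN_\theta(\varphi)^2]\le\frac1\rho\,Q(\varphi\otimes\varphi).$$
Since $q_\theta\ge\rho$, every $N_\theta$ has density at most $k/\rho$ with respect to $\mu$. If $u$ denotes the density of $\nu$, it follows that $c(x,x')\le k/(\rho\,u(x'))$. Because $\int c(x,x')\,d\nu(x)=1$, we obtain
$$\|c\|_2^2\le\int\frac{k}{\rho\,u(x')}\,d\nu(x')\le\frac k\rho .$$

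For Markov bags, let $T$ be the transition matrix and $\pi$ the stationary distribution. Let $l_a\ge\rho$ be the probability that the $r/2-1$ instances after a visit of state $a$ are negative. By reversibility, the same holds for the instances before the visit. With $m_a=P_a((1-f)\varphi)$, we have
$$\Pr[y=0]\cdot Q(\varphi\otimes\varphi)=\sum_{a,b}\pi_aT_{ab}\,(l_am_a)(l_bm_b).\tag{1}$$
For $\varphi=1$ we have $l_am_a\ge\rho$, so that $\Pr[y=0]\ge\rho^2$.

The matrix $T$ is self-adjoint with respect to $\pi$, and laziness implies that its eigenvalues are at least $1/3$. The right-hand side of (1) is therefore at least
$$\frac{\rho^2}3\sum_a\pi_am_a^2\ \ge\ \frac{\rho^2}3\,P((1-f)\varphi)^2 ,$$
which gives (R3). Finally, $Q$ is a finite mixture of product distributions, so the density $c$ exists. As an operator, $c$ is a conditional expectation and thus has norm at most 1. Its rank is at most $k$ by (1). Hence $\|c\|_2^2\le k$. The statement about the rank follows from the two formulas for $Q$. •

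## 3 Efficient Learners for Regular Bags

The core of the learner is a test that decides whether a given set contains a noticeable mass of positive instances.

**Theorem 3.1** *Let the bag distribution be $\kappa$-regular, let $0<\alpha,\delta<1$, and put*
$$\gamma=\frac{\alpha^2}{25\kappa},\qquad\zeta=\frac{\gamma}{8\sqrt\kappa}.$$
*Let $A,A_1,\dots,A_n\subseteq X$ be given by membership tests. Assume that the sets $A_j$ without positive instances have a union of $\nu$-measure at least $1-\zeta$. There is a procedure with time bound $\mathrm{poly}(n,\kappa,1/\alpha,\log(1/\delta))$ that, with probability at least $1-\delta$,*

- *accepts if $A$ contains no positive instance,*
- *rejects if $P(f\cdot1_A)\ge\alpha$.*

The procedure is not told which of the $A_j$ are free of positive instances.

The idea is as follows. If $A$ contains no positive instance, then (R3) gives $P(\varphi)^2\le\kappa\,Q(\varphi\otimes\varphi)$ for every $\varphi$ that vanishes outside $A$, and both sides can be estimated. Otherwise the function $f\cdot 1_A$ violates this inequality, but we do not know $f$. We look instead for a function that agrees with $1_A$ on the positive instances and makes $Q(\varphi\otimes\varphi)$ small. Its values on the negative instances need not be small. They only have to cancel.

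**Proof:** Set
$$\lambda=\frac{\gamma^2}{72n},\qquad B^2=\frac{5\kappa}\zeta,\qquad D^2=(1+nB^2)\Big(1+\frac n\lambda\Big).$$
The procedure maintains a symmetric function $M:X\times X\to\mathbb R$ as a model of the density $c$. Initially $M=0$. It performs at most $\lfloor\kappa D^4/\gamma^2\rfloor+1$ rounds, each with fresh examples. A round consists of the following steps, where $L$ is specified in Claim 1.

1. Draw $z_1,\dots,z_L$ from $\nu$ and define
$$g(x)=L^{-1/2}\big(M(x,z_1),\dots,M(x,z_L)\big).$$
Let $\bar g(x)=g(x)$ if $|g(x)|\le B$, and $\bar g(x)=0$ otherwise.
2. Define the feature vector
$$\Phi(x)=1_A(x)\cdot\big(1,\ 1_{A_1}(x)\bar g(x),\ \dots,\ 1_{A_n}(x)\bar g(x)\big)\in\mathbb R^{1+nL}.$$
Let $\mathcal F$ consist of the functions $w^\top\Phi$ with $|w|^2\le1+n/\lambda$. They vanish outside $A$ and are bounded by $D$ in absolute value.
3. Consider the two quadratic forms
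$$V(\varphi)=P(\varphi)^2-\kappa\,Q(\varphi\otimes\varphi),\qquad W(\varphi)=Q(\varphi\otimes\varphi)-\langle\varphi,M\varphi\rangle .$$
Compute estimates $V^*,W^*$ of their maxima over $\mathcal F$, and an approximate maximizer $\varphi^*\in\mathcal F$ of $W$.
4. If $V^*>\gamma$, reject. Otherwise, if $W^*\le2\gamma$, accept. Otherwise replace $M$ by $M+\gamma D^{-4}\varphi^*\otimes\varphi^*$ and start the next round.

The analysis rests on three claims.

**Claim 1:** A polynomially large $L$ and polynomial run-time suffice for the following. With probability at least $1-\delta$, every round that starts with $\|M\|_2\le2\sqrt\kappa$ satisfies
$$\int|g|^2\,d\nu\le5\kappa,\tag{2}$$
$$\|M\varphi\|^2\le\Big|\int\varphi\,g\,d\nu\Big|^2+\frac\lambda n\|\varphi\|^2\quad\text{for all }\varphi\in L^2(\nu),\tag{3}$$
$$|V^*-\max_{\mathcal F}V|\le\gamma,\qquad|W^*-\max_{\mathcal F}W|\le\gamma,\qquad W(\varphi^*)\ge W^*-\gamma .\tag{4}$$

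The other two claims refer to the event of Claim 1.

**Claim 2:** Every round starts with $\|M\|_2\le2\sqrt\kappa$, and the procedure accepts or rejects within the permitted number of rounds.

**Claim 3:** In every round, some $\varphi\in\mathcal F$ agrees with $1_A$ on all positive instances and satisfies $\langle\varphi,M\varphi\rangle\le\gamma$.

We first derive the theorem from the claims. If $A$ contains no positive instance, every $\varphi\in\mathcal F$ equals $(1-f)\varphi$. Then $V\le0$ on $\mathcal F$ by (R3). By (4) the procedure never rejects, so it accepts by Claim 2.

Conversely, suppose that the procedure accepts. By (4), we have $V\le2\gamma$ and $W\le3\gamma$ on the family $\mathcal F$ of the last round. The function $\varphi$ of Claim 3 therefore satisfies
$$Q(\varphi\otimes\varphi)\le4\gamma,\qquad P(\varphi)^2\le2\gamma+4\kappa\gamma\le6\kappa\gamma .$$
Using (R3) once more, we get
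$$P(f\cdot1_A)=P(f\varphi)=P(\varphi)-P((1-f)\varphi)\le\sqrt{6\kappa\gamma}+\sqrt{4\kappa\gamma}<5\sqrt{\kappa\gamma}=\alpha .$$
So the procedure rejects whenever $P(f\cdot1_A)\ge\alpha$. It remains to prove the claims.

*Proof of Claim 1.* There are polynomially many rounds, and each changes the values of $M$ by at most $\gamma/D^2$. So $M$ is bounded by a polynomial that does not depend on $L$. The same is true of $|\Phi|$.

Put $M_z=M(\cdot,z)$. The left-hand side of (2) is the average of the numbers $\|M_{z_l}\|^2$, whose expectation is $\|M\|_2^2\le4\kappa$. The average of the functions $M_{z_l}\otimes M_{z_l}$ has the quadratic form $\varphi\mapsto|\int\varphi g\,d\nu|^2$, and its expectation has the quadratic form $\varphi\mapsto\|M\varphi\|^2$. Lemma 2.1, applied in $\mathbb R$ and in $L^2(\nu\otimes\nu)$, thus gives (2) and (3) for a polynomially large $L$.

As quadratic forms in $w$, $V$ and $W$ are determined by three expectations:

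- that of $\Phi(x)$ under $P$,
- that of $\Phi(x)\Phi(x')^\top$ under $Q$,
- that of $M(x,x')\Phi(x)\Phi(x')^\top$ under $\nu\otimes\nu$.

By Lemma 2.1, polynomially many examples yield empirical forms that are within $\gamma/4$ of $V$ and $W$ on all of $\mathcal F$. Maximizing a quadratic form over a ball around the origin is an eigenvalue problem, and can be done up to $\gamma/4$ in polynomial time. This gives (4). A union bound covers all rounds.

Finally, the functions involved can be evaluated efficiently. Let $\varphi_t^*$ be the function added in round $t$. For every point $z_l$ drawn in that round, we store the values $\varphi^*_s(z_l)$ with $s<t$. Then $\varphi_t^*(x)$ is computed in polynomial time from $\varphi_1^*(x),\dots,\varphi_{t-1}^*(x)$. The whole sequence can thus be evaluated at any point $x$ in polynomial time.

*Proof of Claim 2.* Note that $W(\varphi)$ is the inner product of $c-M$ and $\varphi\otimes\varphi$ in $L^2(\nu\otimes\nu)$. An update happens only if $W^*>2\gamma$, and then $W(\varphi^*)>\gamma$ by (4). It changes $\|c-M\|_2^2$ by
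$$-\frac{2\gamma}{D^4}W(\varphi^*)+\frac{\gamma^2}{D^8}\|\varphi^*\|^4\le-\frac{\gamma^2}{D^4}.$$
The initial value of $\|c-M\|_2^2$ is at most $\kappa$ by (R2). By induction over the rounds, $\|M\|_2\le\|c\|_2+\|c-M\|_2\le2\sqrt\kappa$, and there are at most $\kappa D^4/\gamma^2$ updates.

*Proof of Claim 3.* Let $J$ be the set of indices $j$ for which $A_j$ contains no positive instance, and put $K=\sum_{j\in J}1_{A_j}$. Define
$$E=\{x\in A:\ K(x)\ge1\text{ and }|g(x)|\le B\}.$$
The assumption of the theorem gives $\nu\{K=0\}\le\zeta$. By (2) and Markov's inequality, $\nu\{|g|>B\}\le\zeta$. Hence $\nu(A\setminus E)\le2\zeta$.

Let $\beta\in\mathbb R^L$ be the minimizer of
$$\int_E\frac{(1-K\,\beta^\top g)^2}{K}\,d\nu+\lambda|\beta|^2,\tag{5}$$
and set
$$\varphi=1_A\cdot(1-K\,\beta^\top\bar g).$$
At $\beta=0$, the value of (5) is at most 1. So both terms of (5) are at most 1 at the minimizer, and in particular $|\beta|^2\le1/\lambda$.

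We have $\varphi=w^\top\Phi$, where $w$ has first entry 1, the block $-\beta$ for every $j\in J$, and zeros elsewhere. Thus $\varphi\in\mathcal F$. Since $K$ vanishes on positive instances, $\varphi$ agrees with $1_A$ on them.

Write $\varphi=\varphi_1+\varphi_2$ with $\varphi_1=\varphi\cdot1_E$. On $A\setminus E$, either $K$ or $\bar g$ vanishes, so $\varphi_2=1_{A\setminus E}$ and $\|\varphi_2\|^2\le2\zeta$. Since $K\le n$, the bound on the first term of (5) gives $\|\varphi_1\|^2\le n$. The gradient of (5) vanishes at $\beta$, which means
$$\int\varphi_1\,g\,d\nu=\lambda\beta .$$
By (3), $\|M\varphi_1\|^2\le\lambda^2|\beta|^2+\lambda\le2\lambda$. As $M$ is symmetric, we conclude that
$$\begin{aligned}\langle\varphi,M\varphi\rangle&=\langle\varphi_1+2\varphi_2,M\varphi_1\rangle+\langle\varphi_2,M\varphi_2\rangle\\&\le3\sqrt n\cdot\sqrt{2\lambda}+2\sqrt\kappa\cdot2\zeta=\frac\gamma2+\frac\gamma2 .\end{aligned}$$
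This proves Claim 3 and the theorem. •

The parameter $\zeta$ does not depend on $n$. This allows us to apply the test to continuous attributes.

**Theorem 3.2** *Boxes in $\mathbb R^d$ are learnable from $\kappa$-regular bags in time $\mathrm{poly}(d,\kappa,1/\varepsilon,\log(1/\delta))$. With probability at least $1-\delta$, the learner returns a box with error at most $\varepsilon$. It reads only the label and two instances of each bag.*

**Proof:** Let $\alpha=\varepsilon/(4d)$, let $\zeta$ be as in Theorem 3.1, and put $\zeta'=\zeta/(2d)$. The learner proceeds in three steps.

1. Draw $s=\lceil\ln(4d/\delta)/\zeta'\rceil$ points from $\nu$. For every such point $z$ and every $i\in[d]$, form the *candidates* $\{x:x_i\le z_i\}$ and $\{x:x_i\ge z_i\}$, where the subscript denotes a coordinate. Call them $A_1,\dots,A_n$.
2. Run the procedure of Theorem 3.1 with each candidate in the role of $A$, using confidence parameter $\delta/(2n)$.
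3. Return the complement $h$ of the union of the accepted candidates. This is a box.

We check the assumption of Theorem 3.1. The negative instances form a union of at most $2d$ axis-parallel half-spaces. Let $H$ be one of them, say one that bounds $x_i$ from above, and assume that $\nu(H)>\zeta'$. There is a threshold $t$ with
$$\nu(H\cap\{x_i\ge t\})\ge\zeta'\ge\nu(H\cap\{x_i>t\}).$$
Except with probability $(1-\zeta')^s\le\delta/(4d)$, one of the drawn points lies in the first set. It yields a candidate that is contained in $H$ and covers $H$ up to measure $\zeta'$. So the assumption holds with probability at least $1-\delta/2$. Given that it holds, all tests behave as specified with probability at least $1-\delta/2$.

The accepted candidates form at most $2d$ chains under inclusion. The largest member of each chain contains positive instances of $P$-measure less than $\alpha$. Hence $P\{f=1,h=0\}\le2d\alpha=\varepsilon/2$.

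All candidates without positive instances are accepted, so the set $U=\{f=0,h=1\}$ satisfies $\nu(U)\le\zeta$. By (R3),
$$P(U)^2\le\kappa\,Q(U\times U)\le\kappa\zeta\le\alpha^2 .$$
The total error is at most $\varepsilon$. •

Together with Lemma 2.3, this gives the results announced in the introduction.

**Corollary 3.3** *Boxes in $\mathbb R^d$ are properly learnable from mixed bags and from Markov bags with parameters $(k,\rho)$ in time $\mathrm{poly}(d,k,1/\rho,1/\varepsilon,\log(1/\delta))$. Bag error $\varepsilon$ is achieved at the cost of an additional factor $\mathrm{poly}(r)$.*

For constant rank, a simpler argument covers all classes that are learnable from statistical queries. It generalizes the usual search over an unknown noise rate.

**Theorem 3.4** *Suppose that a deterministic SQ algorithm learns a class $\mathcal C$ under every distribution to error $\varepsilon/(2r)$ with tolerance $\tau\le1$. Let $t$ bound its run-time and the time needed to evaluate its queries and its hypothesis. Then $\mathcal C$ is learnable to bag error $\varepsilon$ from $\kappa$-regular bags of rank at most $k$ in time*
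$$(2tk\kappa/\tau)^{O(k^2)}\cdot\mathrm{poly}(r,1/\varepsilon,\log(1/\delta)).$$

**Proof:** Let $\ell(\varphi)=P((1-f)\varphi)$. The exact answer to a query $\chi$ is $P(\chi(\cdot,1))+2\ell(\varphi)$, where $\varphi=(\chi(\cdot,0)-\chi(\cdot,1))/2$. The first term can be estimated directly. So it suffices to find $\ell(\varphi)$ up to $\tau/4$.

By (R3), the form $Q(\varphi\otimes\psi)$ is positive semidefinite, and $|\ell(\varphi)|\le\sqrt\kappa\,\|\varphi\|_Q$ for the associated seminorm. Put $\sigma=\tau/(8\sqrt\kappa)$. Call a query *new* if its function $\varphi$ has $Q$-distance more than $\sigma$ from the span of the earlier new ones. At most $k$ queries are new. Their Gram matrix $G$ has determinant at least $\sigma^{2k}$ and eigenvalues at most $k$. Hence $G^{-1}$ has norm at most $(k/\sigma^2)^k$.

Consider a query $\varphi$ that is not new. Let $u$ be the vector of its inner products with the earlier new queries, and let $v$ be the vector of their $\ell$-values. The projection of $\varphi$ onto their span has $\ell$-value $u^\top G^{-1}v$, so
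$$|\ell(\varphi)-u^\top G^{-1}v|\le\sqrt\kappa\,\sigma=\tau/8 .$$
By the bound on $G^{-1}$, we can compute $u^\top G^{-1}v$ up to $\tau/8$ once all entries are known up to a suitable $\xi=(\sigma/k)^{O(k)}$. The entries of $G$ and $u$ are estimated from negative bags.

We branch over which queries are new and over their $\ell$-values on a grid of width $\xi$. Runs that exceed the time bound or meet a singular matrix are aborted. There are at most $((t+1)\cdot3/\xi)^k$ runs. With probability at least $1-\delta/2$, one of them answers all queries within tolerance and returns a hypothesis with bag error at most $\varepsilon/2$. We estimate the bag errors of all returned hypotheses up to $\varepsilon/4$ on fresh bags and keep the best one. •

Randomized SQ algorithms are handled by repetition. The theorem applies, for example, to halfspaces over instances of bounded bit length (Blum et al. 1998).

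## 4 Lower Bounds for Two Types

We first show that the second instance is essential. The reduction of (Blum and Kalai 1998) keeps only the pair $(x_1,y)$. Statistical queries about this pair, which also capture averages over the bag, cannot replace the test of Theorem 3.1. The proof adapts the construction of (Feldman 2011), which (Chen et al. 2020) applied to two-sided semi-random noise.

**Theorem 4.1** *Let $t$ be a sufficiently large multiple of 4, let $d\ge2t^2$, and let $r=2^t$. Consider an algorithm that sees the data only through $m$ statistical queries of tolerance $\tau$ about $(x_1,y)$. Suppose that it achieves error less than $1/(2r)$ with probability at least $1/2$, for all conjunctions over $\{-1,1\}^d$ and all mixed bags with two types and $\rho=1/8$. Then*
$$\frac{4m}{\tau^2}+1\ge\frac12\Big(\frac d2\Big)^{t/8}.$$

**Proof:** Choose a prime $q$ between $d/(2t)$ and $d/t$. Then $q\ge\sqrt{d/2}\ge t$. Take the graphs of the polynomials of degree at most $t/4$ over $\mathbb F_q$, restricted to $t$ fixed points. They form a family of at least $(d/2)^{t/8}$ sets $S\subseteq[d]$ of size $t$, any two of which share at most $t/4$ elements.

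For such a set $S$, let the target be $f=\prod_{i\in S}(1+x_i)/2$, where $x_i$ now denotes a coordinate. Split its Fourier expansion as
$$f=p+l+g_S .$$
Here $p=2^{-t}$ is the constant term, $l$ collects the degrees $1,\dots,t/4$, and $g_S$ collects the higher degrees. By Hoeffding's inequality, $|l|$ and $|p+l|$ are at most $e^{-t/8}$ everywhere. Under the uniform distribution, the functions $g_S$ are pairwise orthogonal and have norm at most 1.

Put $\rho_1=(1-2p)^{r-1}$, which tends to $e^{-2}$, and define
$$b=\frac12-\frac{\rho_1}{1-\rho_1}\,l+\omega\,g_S .$$
The functions $l$ and $g_S$ are constant on the positive instances, and we choose $\omega$ so that $b=1$ there. For large $t$ we have $\omega\in[1/2,1]$, and $b=1/2+O(e^{-t/8})$ on the negative instances. Moreover, $b$ has mean $1/2$.

Let the two types be equally likely, with densities $2(1-b)$ and $2b$ with respect to the uniform distribution. Then $P$ is uniform. The first type produces only negative bags. The second does so with probability $(1-2p)^r\ge1/8$. Given that the first instance of the bag is $x$, the label is 0 with probability
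$$(1-f)(1-b+\rho_1b)=1-(1-\rho_1)b-\rho_1f=c_0-c_1g_S ,$$
where all functions are evaluated at $x$, and the constants $c_0,c_1\in[0,1]$ do not depend on $S$.

Answer every query as if the label were 0 with probability $c_0$, independently of the instance. For a query $\chi$, this answer deviates from the true expectation by at most the absolute inner product of $\chi(\cdot,0)-\chi(\cdot,1)$ with $g_S$. By Bessel's inequality, it is invalid for at most $4/\tau^2$ sets $S$.

Any two of our targets differ on a set of measure at least $p=1/r$, so the final hypothesis is good for at most one of them. Now let the oracle for each target give the above answers whenever they are valid. For every outcome of its coin tosses, the algorithm then succeeds for at most $4m/\tau^2+1$ targets. On average, it must succeed for half of them. •

For $t=\Theta(\log d)$, this lower bound is $d^{\Omega(\log d)}$, whereas Corollary 3.3 solves the same instances in time $\mathrm{poly}(d)$.

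The condition on $\rho$ cannot simply be dropped either. The proof combines a hybrid argument with the observation, used by (Kalai, Kanade, and Mansour 2012), that one term of a DNF formula is a weak hypothesis with one-sided error.

**Theorem 4.2** *Suppose that conjunctions over $\{0,1\}^d$ are learnable to bag error $1/4$ in time $\mathrm{poly}(d,r)$ from mixed bags with two types and no condition on $\rho$. The hypothesis may be any efficiently computable classifier for bags. Then DNF is PAC-learnable in polynomial time.*

**Proof:** Let $F$ be a DNF formula with $s$ terms, and let $\mathcal D$ be a distribution on its inputs. By (Schapire 1990), it suffices to learn $F$ weakly. Choose $r=\mathrm{poly}(d,s)$ so large that $e^{-r/s}$ times the number of bags used by the learner is at most $1/10$. If $\mathcal D(F)$ differs from $1/2$ by more than $1/(12r)$, a constant is a weak hypothesis. Otherwise we can sample efficiently from the distributions $\mathcal D_0$ and $\mathcal D_1$ of negative and positive examples.

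Some term $f$ of $F$ has $\mathcal D_1(f)\ge1/s$ and $\mathcal D_0(f)=0$. Use $\mathcal D_0$ and $\mathcal D_1$ as two equally likely types, and label every bag by its type. With probability at least $9/10$, all these labels are correct for the target $f$. With constant probability, we thus obtain a classifier $H$ with
$$\mathcal D_1^r(H)-\mathcal D_0^r(H)\ge1/3 .$$

To classify a point $x$, put it at a random position of a bag. Fill the earlier positions from $\mathcal D_1$ and the later ones from $\mathcal D_0$, and apply $H$. By telescoping, the probabilities of output 1 for $x\sim\mathcal D_1$ and for $x\sim\mathcal D_0$ differ by at least $1/(3r)$. The accuracy under $\mathcal D$ is therefore at least $1/2+1/(12r)$. Testing polynomially many outcomes of the random choices yields a deterministic weak hypothesis. •

## 5 Some Closing Remarks

**Semi-random one-sided noise:** In Theorem 4.1, the pair $(x_1,y)$ is a uniformly distributed example whose label is correct if it is positive, and is flipped with probability at most $1/2$ if it is negative. So boxes of variable dimension have superpolynomial SQ complexity in the semi-random model of (Simon 2012), although few examples suffice in that model. A second instance of the same type removes the obstacle.

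**Types chosen by an adversary:** The types need not be random. Let an adversary fix $m'$ types in advance, subject to the conditions on $k$ and $\rho$, and let us receive one bag of each type. If the learner needs $m$ bags and $m'\ge m^2/\delta$, we select $m$ of the bags uniformly with replacement. Except with probability $\delta$, no bag is selected twice. So Corollary 3.3 applies to the uniform mixture of the $m'$ types.

**Bags with many positive instances:** Regularity does not require that every type produces negative bags. Suppose that the types are convex combinations of at most $\kappa$ "topics", each concentrated on positive or on negative instances. Let $\bar\theta$ be the vector of proportions among the negative topics. Then (R2) holds by the rank argument of Lemma 2.3, and (R3) holds as soon as $\mathbb E[\bar\theta\bar\theta^\top\mid y=0]$ has smallest eigenvalue at least $1/\kappa$. If (R1) holds as well, Theorem 3.2 applies, however many positive instances the positive bags contain.

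**Other classes:** Theorem 3.1 applies whenever the negative instances form a union of sets from a known list of polynomial length. Testing every set on the list with $\alpha=\varepsilon/n$ learns, for example, CNF formulas of constant width from $\kappa$-regular bags in time polynomial in $d$, $\kappa$ and $1/\varepsilon$.

**Open problems:** The polynomial in Theorem 3.2 has a large degree, which we have not tried to reduce. We have not shown that the density bound $k$ is necessary for mixed bags. For halfspaces, our time bound is polynomial only for constant rank. Claim 3 uses a linear combination of known features that vanishes on all positive instances and is positive on almost all negative ones, and we know no substitute for it in the case of halfspaces.

## References

Auer, P.; Long, P. M.; and Srinivasan, A. 1998. Approximating hyper-rectangles: Learning and pseudorandom sets. *Journal of Computer and System Sciences* 57(3):376–388.

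Blum, A.; Frieze, A.; Kannan, R.; and Vempala, S. 1998. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica* 22(1–2):35–52.

Blum, A., and Kalai, A. 1998. A note on learning from multiple-instance examples. *Machine Learning* 30(1):23–29.

Chen, S.; Koehler, F.; Moitra, A.; and Yau, M. 2020. Classification under misspecification: Halfspaces, generalized linear models, and evolvability. In *Advances in Neural Information Processing Systems 33*.

Dietterich, T. G.; Lathrop, R. H.; and Lozano-Pérez, T. 1997. Solving the multiple instance problem with axis-parallel rectangles. *Artificial Intelligence* 89(1–2):31–71.

Doran, G., and Ray, S. 2016. Multiple-instance learning from distributions. *Journal of Machine Learning Research* 17(128):1–50.

Feldman, V. 2011. Distribution-independent evolvability of linear threshold functions. In *Proceedings of the 24th Conference on Learning Theory*.

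Frieze, A., and Kannan, R. 1999. Quick approximation to matrices and applications. *Combinatorica* 19(2):175–220.

Goel, S., and Klivans, A. 2019. Learning neural networks with two nonlinear layers in polynomial time. In *Proceedings of the 32nd Conference on Learning Theory*.

Hébert-Johnson, Ú.; Kim, M. P.; Reingold, O.; and Rothblum, G. N. 2018. Multicalibration: Calibration for the (computationally-identifiable) masses. In *Proceedings of the 35th International Conference on Machine Learning*.

Kalai, A. T.; Kanade, V.; and Mansour, Y. 2012. Reliable agnostic learning. *Journal of Computer and System Sciences* 78(5):1481–1495.

Kearns, M. 1998. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM* 45(6):983–1006.

Long, P. M., and Tan, L. 1998. PAC learning axis-aligned rectangles with respect to product distributions from multiple-instance examples. *Machine Learning* 30(1):7–21.

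McDiarmid, C. 1989. On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

Rabani, Y.; Schulman, L. J.; and Swamy, C. 2014. Learning mixtures of arbitrary distributions over large discrete domains. In *Proceedings of the 5th Conference on Innovations in Theoretical Computer Science*.

Sabato, S., and Tishby, N. 2012. Multi-instance learning with any hypothesis class. *Journal of Machine Learning Research* 13:2999–3039.

Schapire, R. E. 1990. The strength of weak learnability. *Machine Learning* 5(2):197–227.

Simon, H. U. 2012. PAC-learning in the presence of one-sided classification noise. In *International Symposium on Artificial Intelligence and Mathematics*.
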